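# NO CHOICE OF STEP LENGTHS MAKES THE MANGASARIAN–PANG ALGORITHM STRONGLY POLYNOMIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the linear programs solved by the sequential linear programming algorithm of Mangasarian and Pang. We construct a monotone linear complementarity problem of order $2k+6$, and a starting point, for which at least $2^k$ linear programs are needed, whichever optimal vertices and step lengths in $[0,1]$ are chosen. The bound also holds for the fully corrective variant, and the matrix can be made symmetric positive definite. The data have exponentially many digits. Conversely, with exact line search, $2^{O(n)}$ linear programs suffice for every feasible horizontal problem with a monotone product pair of order $n$. For sufficient pairs, exact line search admits no bound in terms of $n$. Moreover, a sufficient problem with $O(n)$-bit entries can require $2^{n-1}$ linear programs even if one may linearize anywhere in the convex hull of the points already found.

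**Key words.** Complementarity problems, monotonicity, Frank–Wolfe algorithm, lower bounds.

**AMS subject classifications.** 90C33, 90C60

## 1. Introduction

Mangasarian and Pang [14], building on [4, 11], showed that a wide class of complementarity problems can be solved by a finite sequence of linear programs. Their proof uses an accumulation point and gives no count. We ask how far finiteness can be improved to a bound in terms of the dimension, and whether better step lengths would help.

Given $m\times n$ matrices $M,N$ and a polyhedron $C\subseteq R^m$, put
$$\mathrm{FEA}\equiv\{z=(x,y)\in R^{2n}_+ : Mx-Ny\in C\}.$$
The extended linear complementarity problem (XLCP) asks for a point of FEA at which $f(z)\equiv x^Ty$ vanishes. The horizontal problem (HLCP) of order $n$ is the case $m=n$, $C=\{-q\}$. The standard LCP has in addition $N=I$, and it is *monotone* if $M$ is positive semidefinite. As in [14], $(M,N)$ is a *monotone product pair* if $MN^T$ is positive semidefinite.

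Let $B(z,z')\equiv x^Ty'+y^Tx'$. Linearizing $f$ at a feasible point $z$ gives the linear program
$$\mathrm{LP}(z):\qquad \text{minimize } B(z,w)\quad\text{subject to } w\in \mathrm{FEA},$$
which always has an optimal vertex. Let $z^0$ be feasible and not a solution. A *run* is a sequence $z^0,w^0,z^1,w^1,\dots$ in which $w^i$ is an optimal vertex of $\mathrm{LP}(z^i)$ and
$$z^{i+1}\in\operatorname{conv}\{z^0,w^0,\dots,w^i\}.$$
Its *length* is the number of linear programs up to and including the first that returns a solution. No iterate can be a solution earlier, because a convex combination of nonnegative points is complementary only if every point with positive weight is. We single out two kinds of runs.

- In a *segment run*, $z^{i+1}=(1-\tau_i)z^i+\tau_iw^i$ with arbitrary $\tau_i\in[0,1]$.
- In a *$\Gamma$-corrective run*, $f(z^{i+1})\le\Gamma f(w^i)$ for all $i$, where $\Gamma\ge1$.

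The sequential linear programming (SLP) algorithm of [14] is the segment run in which $\tau_i$ minimizes $f$. It is 1-corrective, and so is the fully corrective method, which minimizes $f$ over the whole hull. Its finiteness is proved in [14] for monotone product pairs and, more generally, for row sufficient pairs.

The table summarizes our results on the worst-case length for feasible HLCPs of order $n$. In the last two columns, all choices may be made with knowledge of the solution.

| Pair | SLP algorithm | Shortest segment run | Shortest run |
|---|---|---|---|
| monotone product | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ | $O(n^2)$ if $f$ is convex on FEA |
| sufficient | unbounded for $n=3$ | at least $2^{n-1}$ | $2^{\Theta(n)}$ |

The main result is the lower bound in the first row (Theorem 4.2). Like the bound of Allamigeon, Benchimol, Gaubert and Joswig [1] for interior-point methods, it uses numbers with exponentially many digits. It excludes a bound polynomial in $n$, but not one polynomial in the bit length. The examples for the second row exclude both.

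Exponential examples for pivoting methods go back to Murty [15] and Fathi [10]. For Frank–Wolfe methods, the zigzagging found by Canon and Cullum [6] concerns exact line search, and the sparsity bounds that apply to all step lengths [12] do not exceed the dimension. Wolfe's minimum-norm-point method is exponential, by De Loera, Haddock and Rademacher [8] and, for the linear-optimization rule, by Disser and Mosis [9]. Their polytopes are given by short lists of points, so they do not slow a method that keeps all its vertices. We know of no earlier superpolynomial lower bound for the SLP algorithm on monotone problems, even with exact line search. One difficulty is that the objective and the feasible region cannot be designed separately.

## 2. An Upper Bound

In this section we assume the hypothesis of [14, Proposition 2.2]: $MN^T$ is copositive on the dual of the recession cone of $C$. This holds for every monotone product pair. The first lemma is a quantitative form of the computation that proves that proposition.

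**Lemma 2.1.** *For every $z\in\mathrm{FEA}$, the optimal value of $\mathrm{LP}(z)$ is at most $f(z)$.*

*Proof.* Write $C=\{u:Gu\ge a\}$. By duality, the optimal value is $a^T\pi$ for some $\pi\ge0$ with
$$r\equiv y-M^TG^T\pi\ge0,\qquad s\equiv x+N^TG^T\pi\ge0 .$$
Copositivity gives $(x-s)^T(y-r)\le0$. Hence
$$a^T\pi\le\pi^TG(Mx-Ny)=x^Ty+(x-s)^T(y-r)-r^Ts\le x^Ty.\qquad\square$$

**Theorem 2.2.** *Suppose that the copositivity hypothesis holds and FEA has $\nu\ge1$ vertices. Let $s\equiv1+\lfloor\log_{3/2}n\rfloor$. Then every run of the SLP algorithm has length at most $s\nu(\nu+1)+1$.*

*Proof.* Let $T\equiv s\nu(\nu+1)$, and suppose that none of $w^0,\dots,w^T$ is a solution. Put
$$f_i\equiv f(z^i),\qquad \mu_i\equiv\min\{f(z^0),f(w^0),\dots,f(w^{i-1})\}.$$
The line search gives $f_i\le\mu_i$. The function $\sum_j\sqrt{x_jy_j}$ is concave on $R^{2n}_+$ and lies between $\sqrt f$ and $\sqrt{nf}$. Therefore
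$$0<\mu_i/n\le f_i\le\mu_i .\tag{1}$$

Let $\chi(\tau)\equiv f(z^i+\tau(w^i-z^i))$. By Lemma 2.1, $\chi'(0)\le-f_i$, so $\tau_i>0$. Also $\chi'(\tau_i)\le0$, with equality unless $\tau_i=1$. Since $\chi$ is quadratic, it follows that
$$f_{i+1}\le(1-\tau_i/2)f_i,\qquad B(z^{i+1},w^i)=2f_{i+1}.$$

Suppose that $w^a=w^b$ with $a<b$, and put $\theta\equiv\prod_{a<l<b}(1-\tau_l)$. Then $z^b\ge\theta z^{a+1}$ componentwise, so
$$2\theta f_{a+1}\le B(z^b,w^b)\le f_b\le f_{a+1}\prod_{a<l<b}(1-\tau_l/2)\le\frac{1+\theta}{2}f_{a+1}.$$
The last step repeatedly uses $(1+\alpha)(1+\beta)\le2(1+\alpha\beta)$ for $\alpha,\beta\in[0,1]$. Thus $\theta\le1/3$ and $f_b\le\frac23f_{a+1}$.

Any $\nu+1$ consecutive vertices of the run contain a repetition. Hence $f_{i+\nu}\le\frac23f_i$ whenever $i+\nu\le T$. Since $(3/2)^s>n$, (1) yields
$$\mu_0>\mu_{s\nu}>\dots>\mu_{(\nu+1)s\nu}.$$
So $f$ takes $\nu+1$ different values on the vertices, a contradiction. □

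A vertex of an HLCP is determined by its support, so $\nu\le4^n$ in that case.

## 3. Two Building Blocks

Our example will make the algorithm minimize a convex function of a point $p$ in the plane, with minimum at the origin. A pentagon prevents any step from passing through the origin. A small linear program repeats this obstruction at exponentially many scales.

Let $V$ be the $2\times5$ matrix with columns
$$v_1=(\tfrac25,-\tfrac14),\quad v_2=(\tfrac53,\tfrac43),\quad v_3=(0,4),\quad v_4=(-\tfrac53,\tfrac43),\quad v_5=(-\tfrac25,-\tfrac14).$$
Read the indices modulo 5, and call $i$ and $j$ *opposite* if $j=i\pm2$. Direct calculation gives
$$v_i^Tv_j=-1\ \text{ if $i,j$ are opposite},\qquad -1<v_i^Tv_j\le16\ \text{ otherwise}.\tag{2}$$
The pentagon is thus the negative of its polar. Such polygons are sections of self-dual cones [3]. Ours is lopsided, which gives part (b) of the next lemma.

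The $v_i$ surround the origin in counterclockwise order. Every $p\ne0$ is therefore, in a unique way, a positive combination of one $v_i$ or of two consecutive ones. We call the indices involved the *support* of $p$. Define
$$\gamma(p)\equiv\max_j\,(-v_j^Tp),\qquad K\equiv\bigcup_{i=1}^4\operatorname{cone}\{v_i,v_{i+1}\}.$$
The function $\gamma$ is sublinear. The set $K$ is the plane without the open wedge between $v_5$ and $v_1$.

**Lemma 3.1.**

*(a) For $p\neq0$, $\gamma(p)$ is the sum of the coefficients in the above representation. The maximum defining it is attained exactly at the indices opposite to every member of the support. For all $p,\bar p$,*
$$\bar p^Tp\ge-\gamma(\bar p)\gamma(p),\qquad\gamma(-p)\le16\gamma(p),\qquad\|p\|^2\le16\gamma(p)^2 .$$

*(b) Let $0\ne\bar p\in K$, $v_j^T\bar p=-\gamma(\bar p)$ and $r>0$. Then every $p$ on the segment from $\bar p$ to $rv_j$ satisfies*
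$$p\in K,\qquad\gamma(p)\ge\tfrac1{80}\min\{\gamma(\bar p),r\}.$$

*Proof.* Part (a) follows from (2), because $i+3$ is opposite to both $i$ and $i+1$.

For (b), note that the support of $\bar p$ does not contain both 1 and 5. The index $j$ is opposite to every member of the support, whereas 1 and 5 are not opposite. So the support together with $j$ omits 1 or omits 5. By mirror symmetry, we may assume that it omits 5.

The linear function $\psi(p)\equiv\frac34p_1+p_2$ takes the positive values $\frac1{20},\frac{31}{12},4,\frac1{12}$ at $v_1,\dots,v_4$. Hence the union of the first three cones in $K$ is convex, and $\gamma/20\le\psi\le4\gamma$ on it. This union contains the segment. Therefore
$$4\gamma(p)\ge\psi(p)\ge\min\{\psi(\bar p),\psi(rv_j)\}\ge\tfrac1{20}\min\{\gamma(\bar p),r\}.\qquad\square$$

The second block uses the folding idea of Ben-Tal and Nemirovski [5]; see also [13]. We fold by hyperbolic reflections, so that the slopes produced form a geometric progression.

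Fix integers $k\ge1$ and $\rho\ge2$. Put $J\equiv2^k$ and $R_i\equiv\rho^{2^i-1}$. For $\xi=(\xi_0,\dots,\xi_k)$, define affine functions of $\xi$ by
$$\alpha_k=4,\quad\beta_k=\xi_0,\qquad\alpha_{i-1}=\alpha_i+\xi_i,\quad\beta_{i-1}=\beta_i-R_i\xi_i\quad(i=k,\dots,1).$$
Define $A,b,c,d$ by
$$(A\xi+b)_i=R_i(\alpha_i+\xi_i)-\beta_i\quad(1\le i\le k),\qquad c^T\xi=\xi_0,\qquad d^T\xi+4=\alpha_0+\beta_0 .$$
In particular, $b_i=4R_i>0$ and $d=(1,1-R_1,\dots,1-R_k)$. Consider the value functions
$$h(\sigma)\equiv\min\{c^T\xi:\ \xi\ge0,\ A\xi+b\ge0,\ d^T\xi+4\ge\sigma\},$$
$$g(t)\equiv\min\{b^T\eta+4t:\ \eta\ge0,\ A^T\eta+td\le c\}\qquad(t\ge0).$$

**Lemma 3.2.** *Let $S\equiv\{0,1,\rho,\dots,\rho^{J-1}\}$. Then*
$$h(\sigma)=\max_{s\in S}\,(s\sigma-4s^2).$$
*On $[0,\rho^{J-1}]$, the function $g$ is the piecewise linear interpolant of $4t^2$ with nodes $S$. For $t>\rho^{J-1}$, the program defining $g$ is infeasible.*

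*Proof.* Let $H_i(\alpha,\beta)\equiv\min_{0\le j<2^i}(\rho^j\alpha+\rho^{-j}\beta)$. We claim that
$$H_i(\alpha,\beta)=\max\{H_{i-1}(\alpha+t,\beta-R_it):\ t\ge0,\ t\ge\beta/R_i-\alpha\}.\tag{3}$$
For $j<2^{i-1}$, the expression $\rho^j(\alpha+t)+\rho^{-j}(\beta-R_it)$ decreases in $t$, because $\rho^{2j}<R_i$. At $t=0$ it equals term $j$ of $H_i(\alpha,\beta)$. At $t=\beta/R_i-\alpha$ it equals term $2^i-1-j$. At the least admissible $t$ it is therefore the smaller of these two terms. This proves (3).

Now fix $\xi_0\geq 0$. Applying (3) for $i=k,\dots,1$ shows that the largest value of $\alpha_0+\beta_0$ subject to $\xi\ge0$ and $A\xi+b\ge0$ is $H_k(4,\xi_0)$. This is at least $\sigma$ exactly when $\xi_0\ge\rho^j\sigma-4\rho^{2j}$ for all $0\le j<J$. The formula for $h$ follows.

Set $g=+\infty$ for negative $t$ and wherever its program is infeasible. Linear programming duality gives $h(\sigma)=\max_t(\sigma t-g(t))$. So $g$ is a proper polyhedral convex function with conjugate $h$, and hence $g$ is the conjugate of $h$. This is the stated interpolant. □

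## 4. Monotone Problems

Fix integers $k,\Gamma\ge1$ and take $\rho\equiv240\,\Gamma$. Let $e$ denote a vector of ones and $e_j$ a unit vector. For $x=(\xi,\eta,\lambda)\in R^{k+1}\times R^k\times R^5$, put
$$Q\equiv\begin{bmatrix}0&-A^T&-de^T\\ A&0&0\\ ed^T&0&V^TV\end{bmatrix},\qquad q\equiv\begin{pmatrix}c\\ b\\ 4e\end{pmatrix}.$$
These data are rational, with $O(2^k\log\rho)$ bits per entry. For $\delta\ge0$, let $P_\delta$ be the LCP of order $2k+6$ given by
$$y=(Q+\delta I)x+q+\delta e .$$
It is monotone, because the symmetric part of $Q$ is $\operatorname{diag}(0,0,V^TV)$. We identify a feasible pair with its $x$-part, and write $F_\delta$ for the feasible region. Then $F_0\subseteq F_\delta$.

Put $p(x)\equiv V\lambda$ and $\ell(x)\equiv q^Tx$. For $P_0$ we have
$$f(x)=\ell(x)+\|p(x)\|^2 ,$$
so $\mathrm{LP}(\bar x)$ minimizes $\ell(x)+2p(\bar x)^Tp(x)$ over $F_0$. The third block of $y\ge0$ says that $d^T\xi+4\ge\gamma(p(x))$. For fixed $\lambda\geq0$, the least feasible value of $\ell$ is thus $h(\gamma(V\lambda))+g(e^T\lambda)$. Let $\varphi\equiv h+g$. Since $\gamma(V\lambda)\le e^T\lambda$, we obtain
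$$\ell(x)\ge\varphi(\gamma(p(x)))\ge4\gamma(p(x))^2\qquad(x\in F_0).\tag{4}$$
Since $g$ is strictly increasing, equality in the first inequality forces $e^T\lambda=\gamma(p(x))$.

To treat $\delta=0$ and $\delta>0$ together, call $x$ a *limit vertex* if it is a limit of vertices of $F_{\delta_t}$ for some sequence $\delta_t\ge0$ tending to zero. Every vertex of $F_0$ is a limit vertex.

**Lemma 4.1.** *Let $\bar x\in F_0$ with $\bar p\equiv p(\bar x)\ne0$. Let $x$ be optimal for $\mathrm{LP}(\bar x)$ in $P_0$, and put $r\equiv\gamma(p(x))$.*

*(a) We have $\ell(x)=\varphi(r)$. If $0\le j<J$ and $\gamma(\bar p)\ge3\rho^j$, then $r\ge\rho^j$. If in addition $\gamma(\bar p)<2\rho^{j+1}$, then $r=\rho^j$.*

*(b) If $x$ is a limit vertex, then $p(x)=rv_l$ for some $l$ with $v_l^T\bar p=-\gamma(\bar p)$.*

*Proof.* By (4) and Lemma 3.1(a), the objective at a feasible point with $\gamma(p)=t$ is at least
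$$\varphi(t)-2\gamma(\bar p)t .\tag{5}$$
For each $t\in[0,\rho^{J-1}]$ this value is attained, by taking $\lambda=te_l$ with $v_l^T\bar p=-\gamma(\bar p)$. Hence $r$ minimizes (5), and
$$\ell(x)=\varphi(r),\qquad e^T\lambda=r,\qquad \lambda_l>0\ \Rightarrow\ v_l^T\bar p=-\gamma(\bar p).$$

A maximizer $s$ in the formula for $h(\rho^j)$ satisfies $s\rho^j-4s^2\ge0$, so $0\le s\le\rho^j/4$. The left derivative of the convex function $\varphi$ at $\rho^j$ is therefore at most $(4+4/\rho+1/4)\rho^j<6\rho^j$. Its right derivative is at least $4\rho^{j+1}$. This proves (a).

For (b), suppose that $\lambda$ has more than one positive entry. By Lemma 3.1(a), $\bar p$ is then a positive multiple of some $v_i$, and the positive entries are $\lambda_{i+2}$ and $\lambda_{i+3}$.

Consider shifting weight between these two entries. For every $\delta$, this leaves the first two blocks of $y$ unchanged. By (2), it also leaves component $i$ of the third block unchanged. Every other component $l$ of the third block is positive at $x$: it is at least $r+v_l^Tp(x)$, and $l$ is not opposite to both $i+2$ and $i+3$.

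Consequently, $x$ has a neighborhood, independent of $\delta\ge0$, in which every point of $F_\delta$ admits a small shift in both directions. This neighborhood contains no vertex of any $F_\delta$, so $x$ is not a limit vertex. □

By Lemma 3.2, there is a rational point $z^0\in F_0$ with $\lambda=\rho^{J-1}e_3$. We fix one as the starting point.

**Theorem 4.2.** *There is $\delta_0>0$ such that, for $0\le\delta<\delta_0$, every segment run and every $\Gamma$-corrective run for $P_\delta$ from $z^0$ has length at least $2^k$.*

*Proof.* We first take $\delta=0$, and allow each $w^i$ to be any optimal solution that is a limit vertex. Write $\gamma_i\equiv\gamma(p(z^i))$ and $r_i\equiv\gamma(p(w^i))$. By (4), it suffices to show that $r_i>0$ for $0\le i\le J-2$.

*Segment runs.* We show by induction that
$$p(z^i)\in K,\qquad\gamma_i\ge3\rho^{J-2-i}.$$
This holds for $i=0$, since $p(z^0)=\rho^{J-1}v_3$. If it holds for some $i\le J-2$, then $r_i\ge\rho^{J-2-i}$ by Lemma 4.1(a). Whatever the value of $\tau_i$, Lemmas 4.1(b) and 3.1(b) now give $p(z^{i+1})\in K$ and
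$$\gamma_{i+1}\ge\rho^{J-2-i}/80\ge3\rho^{J-3-i}.$$

*Corrective runs.* We show by induction that
$$\tfrac12\rho^{J-1-i}\le\gamma_i\le\tfrac32\rho^{J-1-i},$$
and that $\gamma(p(a))\ge\rho^{J-1-i}$ for each earlier point $a\in\{z^0,w^0,\dots,w^{i-1}\}$. Both statements hold for $i=0$. Assume them for some $i\le J-2$. Lemma 4.1(a) gives $r\equiv r_i=\rho^{J-2-i}$ and
$$f(w^i)=g(r)+h(r)+\|p(w^i)\|^2\le(4+\tfrac1{16}+16)r^2\le21r^2 .$$
Let $\theta_a$ be the weight of the earlier point $a$ in $z^{i+1}$, and put $E\equiv\sum_a\theta_a\gamma(p(a))$. By (4),
$$4\rho rE\le\sum_a4\theta_a\gamma(p(a))^2\le\ell(z^{i+1})\le f(z^{i+1})\le21\,\Gamma r^2 .$$
Thus $E<r/40$. Sublinearity of $\gamma$ and Lemma 3.1(a) give
$$r-17E\le\Big(1-\sum_a\theta_a\Big)r-16E\le\gamma_{i+1}\le r+E .$$
So $r/2\le\gamma_{i+1}\le3r/2$, which completes the induction.

*Positive $\delta$.* Suppose that shorter runs exist for a sequence $\delta_t\downarrow0$. Passing to a subsequence, we may assume that they have the same kind and length, and that all their convex weights converge.

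Suppose that the iterates $z^i_t$ converge to $z^i$. We claim that the vertices $w^i_t$ are bounded. Otherwise, normalizing them gives in the limit a nonzero $\hat x=(\hat\xi,\hat\eta,\hat\lambda)\ge0$ with
$$Q\hat x\ge0,\qquad\ell(\hat x)+2p(z^i)^Tp(\hat x)\le0 .$$
The second inequality comes from comparing $w^i_t$ with the feasible point $z^0$. The first block of $Q\hat x\ge0$ makes $g$ finite at every positive multiple of $e^T\hat\lambda$, so $\hat\lambda=0$. The second inequality then gives $\hat\xi_0=0$ and $\hat\eta=0$. Finally, the third block gives $d^T\hat\xi\ge0$, so $\hat\xi=0$. This contradiction proves the claim.

Along a further subsequence, $w^i_t$ therefore converges to a limit vertex $w^i\in F_0$. It is optimal for $\mathrm{LP}(z^i)$ because $F_0\subseteq F_{\delta_t}$. By induction on $i$, we obtain a limiting run for $P_0$ of the same kind, which reaches a solution with fewer than $J$ linear programs. This contradicts what was proved above. □

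**Corollary 4.3.** *For every $n\ge8$ and $\Gamma\ge1$, there is a rational LCP of order $n$, with a symmetric positive definite matrix and a nondegenerate solution, and a starting point from which every segment run and every $\Gamma$-corrective run has length at least $2^{\lfloor n/2\rfloor-3}$. The worst-case length of the SLP algorithm on feasible HLCPs of order $n$ with a monotone product pair is $2^{\Theta(n)}$.*

*Proof.* Round $\Gamma$ up to an integer, let $k=\lfloor n/2\rfloor-3$, and take a rational $\delta\in(0,\delta_0)$. The solution $x=0$ of $P_\delta$ is nondegenerate, since $q+\delta e>0$. Separating $\xi$ from $(\eta,\lambda)$, write
$$Q+\delta I=\begin{bmatrix}\delta I&-W^T\\ W&D\end{bmatrix},$$
where $D$ is symmetric positive definite. Exchange $\xi$ with its complementary variables. This only permutes the coordinates of FEA and preserves $f$ and $B$, so it preserves all runs. The new matrix is
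$$\delta^{-1}\begin{bmatrix}I\\ W\end{bmatrix}\begin{bmatrix}I&W^T\end{bmatrix}+\begin{bmatrix}0&0\\0&D\end{bmatrix},$$
which is symmetric positive definite. For odd $n$, append the pair $y_n=x_n+1$ and start with $x_n=0$. The upper bound follows from Theorem 2.2. □

Some restriction on the runs is unavoidable in Theorem 4.2, as the next result shows. Its proof uses knowledge of a solution, so it does not describe an algorithm.

**Proposition 4.4.** *If an XLCP is solvable and $f$ is convex on FEA, then from every starting point some run has length at most $n(n+1)+1$.*

*Proof.* The solution set is a union of faces of FEA, so it contains a vertex $z^*$. By convexity, $B$ is positive semidefinite on the subspace parallel to FEA. Its rank there is at most $n$, because $B$ has $n$ positive eigenvalues. So there is an affine map $\pi$ into $R^n$ with $\pi(z)^T\pi(w)=B(z-z^*,w-z^*)$ on FEA. Since $B(z^*,w)\ge0=B(z^*,z^*)$,
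$$\pi(z)^T\pi(w)\le B(z,w)-B(z,z^*).$$

Let $Z$ be the hull of the points found so far. If $z^*$ is optimal for $\mathrm{LP}(z)$ for some $z\in Z$, one more linear program ends the run. Otherwise, let $U$ be the set of all optimal vertices of these programs. For each $z\in Z$, some $w\in U$ has $\pi(z)^T\pi(w)<0$. By the minimax theorem, a single $a\in\operatorname{conv}\pi(U)$ satisfies $\pi(z)^Ta<0$ for all $z\in Z$. By Carathéodory's theorem, at most $n+1$ further linear programs bring $a$ into the image of the hull.

Repeat this step. The vector $\pi(z^0)$ and the successive vectors $a$ have pairwise negative inner products. At most $n+1$ vectors in $R^n$ can have this property, so the step occurs at most $n$ times. □

## 5. Sufficient Pairs

The finite termination result of [14, Section 4.1] covers all row sufficient pairs. We show that neither Theorem 2.2 nor Proposition 4.4 extends that far. Both examples are standard LCPs whose matrix is triangular with positive diagonal. Such a matrix is a P-matrix, and hence both row and column sufficient [7].

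The first example reproduces the zigzagging of [6].

**Proposition 5.1.** *For every integer $T\ge1$, there is a P-matrix LCP of order 3, with three feasible vertices, on which the SLP algorithm started at $x=(\frac45,\frac25,0)$ has length greater than $T$.*

*Proof.* Let $\delta\equiv1/(4T+4)$ and
$$y_1=x_1,\qquad y_2=x_2,\qquad y_3=x_1+x_2+\delta x_3-1 .$$
The vertices are $e_1$, $e_2$ and the solution $e_3/\delta$.

Suppose that the iterate is $x=(1,r,0)/(1+r^2)$, where $\varepsilon\equiv1-r\in(2\delta,\frac12]$. The inner products of $\nabla f(x)$ with the three vertices are proportional to $2$, $2r$ and $r\varepsilon/\delta$. So $e_2$ is selected. The line search returns the point of the segment $[x,e_2]$ nearest to the origin. This is $(r',1,0)/(1+r'^2)$ with $r'=1-r+r^2$.

Up to exchanging the first two coordinates, the iterate thus keeps its form, with $\varepsilon'=\varepsilon(1-\varepsilon)$. Hence $1/\varepsilon'\le1/\varepsilon+2$. Starting from $\varepsilon_0=\frac12$, we get $\varepsilon_i\ge1/(2i+2)>2\delta$ for all $i<T$. □

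The second example is Murty's [15], with the artificial variable of Lemke's method given a complementary partner. Its proof rests on a parabola approximated by exponentially many pieces, a device used for active-set methods in [2].

**Theorem 5.2.** *For $k\geq1$, consider the P-matrix LCP of order $k+1$ given by*
$$y_0=4^{-k-1}x_0,\qquad y_i=x_0+2\sum_{j=1}^{i-1}x_j+x_i-2^k+2^{k-i}\quad(1\le i\le k).$$
*Every run from $x=(2^k,0,\dots,0)$ has length at least $2^k$.*

*Proof.* Put $c_i\equiv2^{k-i}$. Use the affine coordinates $u_0\equiv x_0$ and $u_i\equiv x_i+y_i$ for $i\ge1$. Then $y_i-x_i=u_{i-1}-c_i$, so the feasible region is
$$u_0\ge0,\qquad u_i\ge|u_{i-1}-c_i|\quad(1\le i\le k).\tag{6}$$
The starting point is $u=c$.

Every vertex satisfies $u\le c$. Otherwise, let $i$ be the first index with $u_i>c_i$. Then inequality $i$ of (6) is strict, and $u_l>c_l$ for all $l\ge i$. Adding the same small number, of either sign, to $u_i,\dots,u_k$ preserves (6), so $u$ is not a vertex. Thus all points of a run have $0\le u_0\le2^k$ and $0\le u_k\le1$.

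For $i\ge1$ we have $4x_iy_i=u_i^2-(u_{i-1}-c_i)^2$. The quadratic terms telescope, so
$$\Lambda(u)\equiv4\sum_{i\ge1}x_iy_i+u_0^2-u_k^2$$
is affine, and $4f=\Lambda+u_k^2-(1-4^{-k})u_0^2$. Given an iterate $\bar u$, put $\theta\equiv(1-4^{-k})\bar u_0$. Up to an additive constant, four times the objective of $\mathrm{LP}(\bar u)$ equals
$$4\sum_{i\ge1}x_iy_i+(u_0-\theta)^2-(u_k-\bar u_k)^2 .$$
This expression is nonpositive at the feasible point with $u_0=\theta$ and equality in the other $k$ inequalities of (6). An optimal vertex therefore satisfies $|u_0-\theta|\le|u_k-\bar u_k|\le1$, and so
$$u_0\ge\bar u_0-1-2^{-k}.$$

Each linear program thus lowers the minimum of $u_0$ over the hull by at most $1+2^{-k}$. After $2^k-1$ programs this minimum is still at least $2^{-k}$, whereas a solution has $u_0=0$. □

*Remark.* For a row sufficient pair, every KKT point of $f$ on FEA is a solution [14, Theorem 4.3]. If $z^i$ minimizes $f$ globally over the current hull and is not a solution, then $w^i-z^i$ is a descent direction, so $w^i$ is a new vertex. This run has length at most $4^n$. Theorem 5.2 is therefore sharp up to the base of the exponential.
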